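\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Surrogate-Powered Inference: How Much Can Adaptivity Help?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Validation studies often collect labels in several waves, so that early labels can reveal where a cheap surrogate is wrong. We determine how much the extra waves can improve the guaranteed accuracy of a regression, in every dimension. Suppose that $p$ coefficients are estimated from $n$ validated binary labels, and that the best available surrogate misclassifies at most a fraction $\ve$ of the subjects, in an arbitrary pattern. Up to logarithmic factors and a constant factor in the budget, the largest possible ratio of the one-wave to the fully sequential minimax mean squared error is
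\[
\max\bigl[1,\ \min\{\ve^{-1/2},\ p^{1/2},\ n^{1/3},\ p/(n\ve)\}\bigr].
\]
The upper bound holds for every design matrix and for up to $e^{n\ve}$ surrogates, without sparsity, moment or positivity conditions. Two waves attain it on a multi-site design. Thus one wave is minimax up to constants when $p\le n\ve$, while adaptivity can gain a polynomial factor in higher dimensions. The sequential minimax risk can also be attained, up to constants and a small inflation of $\ve$, without knowing the quality of the surrogates.
\end{abstract}

\section{Introduction}

An accurate outcome label, such as a diagnosis confirmed by chart review, can usually be afforded for only a small part of a cohort. Surrogate labels are available for everyone, but their errors may depend on the covariates and bias a regression. An investigator must decide whom to validate, and whether to validate them all at once or in waves. Each wave requires an interim analysis and another round of review, so it matters what the waves can deliver.

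The surrogate-powered inference (SPI) framework of Chen et al.\ (2025) combines augmentation, regularization over many surrogates, and multiwave labeling. Its theory assumes $p=o(\sqrt n)$ coefficients, and the gain from multiple waves is assessed by simulation. The authors leave open how to combine adaptive labeling with protection against harmful surrogates in high dimensions. This raises a prior question: what can adaptive labeling achieve there that a well-chosen single wave cannot?

We answer this question in the minimax sense. We assume only that some surrogate has error rate at most $\ve$. For a given design matrix, we compare the best one-wave procedure with the best fully sequential one, allowing arbitrary estimators in both cases. The largest possible gain from adaptivity is, up to logarithmic factors,
\begin{equation}\label{eq:G}
G=\max\bigl[1,\ \min\{\ve^{-1/2},\ p^{1/2},\ n^{1/3},\ p/(n\ve)\}\bigr].
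\end{equation}
The quantity $n\ve$ is the number of surrogate errors that a uniform validation sample can expect to find when the error rate is $\ve$. If $p\le n\ve$, further waves improve the guarantee by at most a constant factor. Above this boundary they can improve it polynomially. The boundary is of practical size: in the simulations of Chen et al.\ (2025), $n\ve$ is about $9$ or less and $p$ is $11$ or $30$.

The least expected term in \eqref{eq:G} is $\ve^{-1/2}$. A procedure that locates the errors can raise their share of the validation sample from $\ve$ to nearly one, which suggests a gain of $1/\ve$. We show that only the square root of this gain can be guaranteed, whatever the covariates are.

\subsection{Related Work and Methodological Contributions}

Augmented estimation goes back to Robins et al.\ (1994) and underlies prediction-powered inference (Angelopoulos et al., 2023). Multiwave and active designs are studied by Chen and Lumley (2020), Zrnic and Cand\`es (2024), and Kluger and Bates (2026). These works concern asymptotic variance in fixed dimension. Hou et al.\ (2023) and Deng et al.\ (2024) treat sparse high-dimensional regression with a randomly labeled sample. Finite-population minimax theory is well developed for scalar targets; see Gabler (1990), Aronow and Lopatto (2026), and Sudijono et al.\ (2026). Our results concern vector targets of any dimension, and the benchmark includes biased estimators and sequential designs.

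The closest earlier results come from information-based complexity. Heinrich (2024) showed that adaptive sampling can be polynomially better than nonadaptive sampling for vector-valued means over mixed-norm classes. Our two-wave example follows his idea of finding the important blocks and then concentrating on them. Kunsch et al.\ (2024) give separations for general linear measurements. Krieg et al.\ (2024) bound the gain for such measurements, and they identify the case of function evaluations, which is our case, as an open problem. Our main contribution is an upper bound that holds for every linear target under misclassification. To our knowledge, no sharp bound of this kind was known.

Several ideas in the proofs are borrowed. The reduction to hyperrectangles is in the spirit of Donoho et al.\ (1990). Gaussian correlation under an information constraint appears in Russo and Zou (2016) and Bai et al.\ (2023). We average independent copies as in Maurey's method (Pisier, 1981), and we adapt the Gaussian shift proof of the dual Sudakov inequality (Pajor and Tomczak-Jaegermann, 1986; Ledoux and Talagrand, 1991). Our nonlinear estimator is a polyhedral estimator in the sense of Juditsky and Nemirovski (2020). The new step uses hypercontractivity to turn concentrated error patterns into diffuse ones that remain hard for every sequential design.

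\subsection{Organization of the Paper}

Section~\ref{sec:lin} states the problem and analyzes linear one-wave procedures. Section~\ref{sec:reg} adds regularization and gives the main upper bound. Section~\ref{sec:ada} shows that two waves attain the bound and establishes a no-harm property. Section~\ref{sec:dis} discusses limitations. The Appendix contains all proofs.

\section{One Wave: Linear Augmentation}\label{sec:lin}

\subsection{Problem Setup}

A cohort has $N$ subjects with unknown labels $y\in\{0,1\}^N$. The target is
\[
\beta=Ay=\sum_{i=1}^N a_iy_i,
\]
where $A\in\mathbb R^{p\times N}$ is known and arbitrary. For a design matrix $X$, the choice $A=X^+$ gives the least-squares coefficients that full validation would produce. Every $A$ arises in this way. Other quadratic losses are covered by transforming $A$.

We observe surrogates $s^{(1)},\dots,s^{(K)}\in\{0,1\}^N$, which may include any prespecified combinations of the original ones. Define
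\[
\ve(y)=\min_k\|y-s^{(k)}\|_1/N,\qquad \mathcal Y_\ve=\{y:\ve(y)\le\ve\}.
\]
Except in Proposition~\ref{prop:noharm}, we take $m=\ve N$ to be an integer in $[1,N]$.

A procedure validates subjects in waves and then reports an estimate $\hat\beta$. Each wave may depend on $A$, the surrogates, the earlier labels and random numbers. The procedure has budget $n$, a positive integer, if its validation set $\V$ satisfies $\E|\V|\le n$ for every $y$. Let
\[
R_M(n,\ve)=\inf\ \max_{y\in\mathcal Y_\ve}\E\|\hat\beta-\beta\|^2,
\]
where the infimum is over procedures with budget $n$ and at most $M$ waves. Thus $R_\infty$ is the fully sequential minimax risk. The loss is the A-optimality criterion with bias included. Throughout, $C$ and $c$ are positive universal constants whose values may change.

\subsection{Method}

Start with a single surrogate $s$ and write $r=y-s$. Validate subject $i$ independently with probability $\pi_i$, and for a matrix $B=(b_1,\dots,b_N)$ use
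\begin{equation}\label{eq:lin}
\hat\beta=As+\sum_{i\in\V}\frac{b_ir_i}{\pi_i},\qquad
\E\|\hat\beta-\beta\|^2=\sum_i\Bigl(\frac1{\pi_i}-1\Bigr)r_i^2\|b_i\|^2+\|(A-B)r\|^2.
\end{equation}
We allow $\pi_i=0$ when $b_i=0$. The choice $B=A$ is the usual augmented estimator, and $B=0$ trusts the surrogate. To choose between them, put
\[
\U=\{u\in[0,1]^N:\|u\|_1\le m\},\qquad \mathcal Q=\{Q\succeq0:\mathrm{diag}(Q)\in\U\},
\]
and consider the convex program
\begin{equation}\label{eq:prog}
\inf_{B,\pi}\ \max_{Q\in\mathcal Q}\Bigl[\sum_i\frac{Q_{ii}\|b_i\|^2}{\pi_i}+\tau\,\tr\{(A-B)Q(A-B)^\top\}\Bigr],
\end{equation}
with $0<\pi_i\le1$ and $\sum_i\pi_i\le n$. We validate the $8n$ subjects with the largest $\|a_i\|$ outright. For the remaining subjects and $\tau=\ve$, the value of \eqref{eq:prog} turns out to be at most $CR_\infty(n,\ve)$. This link to sequential procedures leads to the first result.

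\begin{theorem}\label{thm:lin}
Let $K=1$. For every $A$, some procedure of the form \eqref{eq:lin} has budget $Cn$ and satisfies
\[
\max_{y\in\mathcal Y_\ve}\E\|\hat\beta-\beta\|^2\le C\max\bigl[1,\ \min\{\ve^{-1},\ p^{1/2},\ n^{1/2},\ p/(n\ve)\}\bigr]R_\infty(n,\ve).
\]
\end{theorem}

There are no logarithmic factors here, and the procedures that give the terms $\ve^{-1}$ and $p/(n\ve)$ are obtained from convex programs. When $p\le n^{2/3}$, the factor in Theorem~\ref{thm:lin} equals $G$. This covers the regime studied by Chen et al.\ (2025).

\section{One Wave: Regularization and the Square-Root Law}\label{sec:reg}

In higher dimensions we add a nonlinear step. Let $\tilde r_i=r_i1\{i\in\V\}/\pi$ come from a uniform Poisson sample with rate $\pi$. We impute all residuals by
\begin{equation}\label{eq:poly}
\hat r\in\mathop{\arg\min}_{v\in[-1,1]^N}\Bigl\{\max_{w\in\mathcal W}|\ip{w}{\tilde r-v}|+\frac{\eta}{m}\|v\|_1\Bigr\}.
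\end{equation}
Here $\mathcal W$ is a finite family of contrasts constructed from $A$, and $\eta$ is a tuning parameter. The full procedure uses \eqref{eq:lin} for one part of $A$ and \eqref{eq:poly} for the rest. Its labeling rule does not depend on which surrogate is used, so the surrogate can be selected after the labels arrive.

\begin{theorem}\label{thm:main}
For every $N$, $p$, $n$, $\ve$ and $A$, and every collection of $K\le e^{n\ve}$ surrogates,
\[
R_1(Cn,\ve)\le C\,G\log^7(eG)\,R_\infty(n,\ve),
\]
where $G$ is defined in \eqref{eq:G}.
\end{theorem}

The following heuristic explains the square root. Take an error pattern that is hard for one wave, and replace it by an average of $k$ such patterns, each occurring at rate $1/k$. The squared signal falls by a factor of at most about $k$. Even a perfectly placed label now carries only about $1/k$ units of information, and this is shared among $k$ patterns. Each pattern therefore receives $n/k^2$ units. For $k=\ve^{-1/2}$ this equals the $n\ve$ units supplied by a uniform sample.

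The difficulty is that an estimator could learn the average without learning the separate patterns. The proof handles this by correlating all the patterns with a common Gaussian vector. The correlation is made strong enough to preserve the signal and weak enough to keep the patterns from overlapping.

\begin{remark}
Suppose the target is $\Psi(Ay)$, where $\Psi$ is bi-Lipschitz with constants $c_-\le c_+$ on the convex hull of $A\mathcal Y_\ve$. Projecting estimates onto this hull, or onto its image, shows that Theorem~\ref{thm:main} holds with the extra factor $4(c_+/c_-)^2$. For logistic regression, take $Ay=N^{-1}\sum_ix_iy_i$ and let $\Psi$ be the inverse mean map. The condition holds if the fit exists and the eigenvalues of its information matrix lie in a fixed positive interval throughout the hull.
\end{remark}

\section{Multiple Waves: Adaptivity with a No-harm Property}\label{sec:ada}

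We now show that $G$ is the correct factor. Consider $S$ sites of $m$ subjects each, where the covariates of each site span a space of dimension $d$. All errors may lie in a single unknown site. One wave must prepare for this at every site, whereas two waves can first find the sites that need attention.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1: Two-wave labeling for a multi-site design.}

\textbf{Step 1.} Validate each subject in the sites with probability $d/(2m)$. Select the $k$ sites with the most observed errors.

\textbf{Step 2.} Draw an independent Poisson sample $\V_2$ from the selected sites with rate $\pi_2=n/(2km)$.

\textbf{Output.} $\hat\beta=As+\sum_{i\in\V_2}a_i(y_i-s_i)/\pi_2$.
\end{minipage}}
\end{center}

\begin{theorem}\label{thm:sharp}
Let $K=1$ and $\lambda\ge1$. Suppose that $G\ge C\log(e/\ve)$ and $N\ge C\lambda n/\ve$. There is a matrix $A\in\mathbb R^{p\times N}$ for which
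\[
R_1(\lambda n,\ve)\ge\frac{c\,m^2}{\lambda},\qquad R_2(n,\ve)\le\frac{C\,m^2\log(e/\ve)}{G}.
\]
The second bound is attained by Algorithm 1.
\end{theorem}

Theorems~\ref{thm:main} and~\ref{thm:sharp} identify the largest gain up to powers of $\log(e/\ve)$, even when the single wave is given a constant multiple of the budget. For example, let $p=n^a$ and $\ve=n^{-b}$ with $a,b>0$. For large cohorts, the largest gain is $n^{\gamma+o(1)}$, where
\[
\gamma=\max\bigl[0,\ \min\{b/2,\ a/2,\ 1/3,\ a+b-1\}\bigr].
\]

So far $\ve$ has been known. A simple pilot argument removes this requirement.

\begin{proposition}\label{prop:noharm}
For every $A$ and $K$, there is a procedure with budget $10n$ such that, for every $y\in\{0,1\}^N$,
\[
\E\|\hat\beta-\beta\|^2\le 34\,R_\infty\{n,\bar\ve(y)\},\qquad
\bar\ve(y)=\min\Bigl\{1,\ 4\ve(y)+\frac{4\log(2KN^2)}{n}\Bigr\}.
\]
\end{proposition}

The risk $R_\infty(n,\ve)$ is nondecreasing in $\ve$, and $R_\infty(n,1)$ is the minimax risk without surrogates. Hence, in any dimension and up to constants, poor surrogates never worsen the label-only guarantee, while good ones are used as efficiently as any sequential design allows at level $\bar\ve(y)$. This is a minimax form of no-harm. It does not assert dominance at each individual $y$.

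\section{Discussion}\label{sec:dis}

We have determined the largest minimax benefit of multiwave labeling as a function of the dimension, the budget and the accuracy of the surrogates. When $p\le n\ve$, a single wave is optimal up to constants. Improvements from further waves in this regime come from constant factors or from favorable error patterns. In higher dimensions, further waves can change the rate that can be guaranteed.

The results have limits. They are worst-case statements for binary labels, and we have not optimized the constants or the power of the logarithm. The family $\mathcal W$ can be exponentially large, and Proposition~\ref{prop:noharm} calls a minimax procedure, so neither is offered as a practical algorithm.

Two questions seem especially useful. The first is whether the bound in Theorem~\ref{thm:main} can be attained in polynomial time when $p>n^{2/3}$. The second is whether a few waves come close to $R_\infty$ for every design. Theorem~\ref{thm:sharp} shows only that two waves realize the largest possible gain.

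\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Angelopoulos, A. N., S. Bates, C. Fannjiang, M. I. Jordan, and T. Zrnic (2023). Prediction-powered inference. \emph{Science} 382, 669--674.

Aronow, P. M. and P. Lopatto (2026). Minimax unbiased estimation for finite populations with bounded outcomes. arXiv:2605.20572.

Bai, Y., X. Wu, and A. \"Ozg\"ur (2023). Information constrained optimal transport: From Talagrand, to Marton, to Cover. \emph{IEEE Trans. Inform. Theory} 69.

Cand\`es, E. J., J. Romberg, and T. Tao (2006). Stable signal recovery from incomplete and inaccurate measurements. \emph{Comm. Pure Appl. Math.} 59.

Chen, J., H. Wang, T. Lumley, X. Dai, and Y. Chen (2025). Surrogate-powered inference: Regularization and adaptivity. arXiv:2512.21826.

Chen, T. and T. Lumley (2020). Optimal multiwave sampling for regression modeling in two-phase designs. \emph{Stat. Med.} 39.

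Deng, S., Y. Ning, J. Zhao, and H. Zhang (2024). Optimal and safe estimation for high-dimensional semi-supervised learning. \emph{J. Amer. Statist. Assoc.} 119.

Donoho, D. L., R. C. Liu, and B. MacGibbon (1990). Minimax risk over hyperrectangles, and implications. \emph{Ann. Statist.} 18.

Gabler, S. (1990). \emph{Minimax Solutions in Sampling from Finite Populations}. Springer.

Gill, R. D. and B. Y. Levit (1995). Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1.

Heinrich, S. (2024). Randomized complexity of parametric integration and the role of adaption, I and II. \emph{J. Complexity}. Part II: arXiv:2306.13499.

Hou, J., Z. Guo, and T. Cai (2023). Surrogate assisted semi-supervised inference for high dimensional risk prediction. \emph{J. Mach. Learn. Res.} 24.

Juditsky, A. and A. Nemirovski (2020). On polyhedral estimation of signals via indirect observations. \emph{Electron. J. Stat.} 14.

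Kluger, D. M. and S. Bates (2026). M-estimation under two-phase multiwave sampling with applications to prediction-powered inference. arXiv:2602.16933.

Krieg, D., E. Novak, and M. Ullrich (2024). On the power of adaption and randomization. arXiv:2406.07108.

Kunsch, R. J., E. Novak, and M. Wnuk (2024). Randomized approximation of summable sequences -- adaptive and non-adaptive. arXiv:2308.01705.

Ledoux, M. and M. Talagrand (1991). \emph{Probability in Banach Spaces}. Springer.

Nelson, E. (1973). The free Markoff field. \emph{J. Funct. Anal.} 12.

Pajor, A. and N. Tomczak-Jaegermann (1986). Subspaces of small codimension of finite-dimensional Banach spaces. \emph{Proc. Amer. Math. Soc.} 97.

Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique.

Robins, J. M., A. Rotnitzky, and L. P. Zhao (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{J. Amer. Statist. Assoc.} 89.

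Russo, D. and J. Zou (2016). Controlling bias in adaptive data analysis using information theory. \emph{AISTATS}.

Sudijono, T., E. Dobriban, and E. Tchetgen Tchetgen (2026). Sharp minimax theory for randomized experiments. arXiv:2608.13822.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Zrnic, T. and E. J. Cand\`es (2024). Active statistical inference. \emph{ICML}.
\par}

\appendix
\section{Proofs}

\subsection{Notation and Standard Tools}

For a set $H$ of subjects, $A_H$ is $A$ with the columns outside $H$ set to zero. With one surrogate, replacing $a_i$ by $(1-2s_i)a_i$ reduces the problem to $s=0$. The labels are then the error indicators $\xi\in\{0,1\}^N$, with $\|\xi\|_1\le m$. We use two definitions.

\begin{itemize}
\item $A$ is \emph{$(n,R)$-solvable} if some sequential procedure with budget $n$ has $\E\|\hat\theta-Au\|^2\le R$ for every $u\in\U$, when the labels are independent with $\xi_i\sim\mathrm{Bernoulli}(u_i/2)$. In that case every $A_H$ is $(n,R)$-solvable, because we can answer $0$ to queries outside $H$.
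\item $A$ is \emph{$(n,\rho)$-estimable} if some one-wave procedure with budget $n$, observing $r_i$ for $i\in\V$, satisfies
\[
\E\|\hat\theta-Ar\|^2\le\rho\,T(r)^2\quad\text{for all }r\in[-1,1]^N,\qquad T(r)=\max(1,\|r\|_1/m).
\]
It is \emph{linearly} estimable if the estimator has the form \eqref{eq:lin} with $s=0$.
\end{itemize}

Estimability is unaffected by changing the signs of columns. If $A_1$ and $A_2$ are $(n_1,\rho_1)$- and $(n_2,\rho_2)$-estimable, then $A_1+A_2$ is $(n_1+n_2,2\rho_1+2\rho_2)$-estimable. The same holds for linear estimability: add the two matrices $B$, add the sampling probabilities, cap them at one, and use the risk formula in \eqref{eq:lin}.

We use Sion's minimax theorem, the inequalities of Fano and Bernstein, and three further facts. In each, $g$ is a standard Gaussian vector.

\medskip\noindent\textbf{(F1) Van Trees inequality} (Gill and Levit, 1995). Given $g$, let the $\xi_i$ be independent $\mathrm{Bernoulli}\{\mu_i(g)\}$. Suppose that each $\mu_i$ is either zero, or smooth with bounded gradient and bounded away from $0$ and $1$. Let $\Sigma$ be the expected Jacobian of $A\mu(g)$. Every sequential procedure satisfies
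\[
\E\|\hat\theta-A\mu(g)\|^2\ge\tr\{\Sigma(I+\mathcal I)^{-1}\Sigma^\top\},\qquad
\mathcal I=\sum_{i:\mu_i\not\equiv0}\E\Bigl[1\{i\in\V\}\frac{\nabla\mu_i\nabla\mu_i^\top}{\mu_i(1-\mu_i)}\Bigr].
\]
The formula for $\mathcal I$ holds because the scores of successive labels are martingale differences.

\medskip\noindent\textbf{(F2)} For any random vector $Z$, $\E\ip gZ\le\{2I(g;Z)\E\|Z\|^2\}^{1/2}$, where $I(\cdot\,;\cdot)$ is mutual information. Indeed, $\|\E(g\mid Z)\|^2$ is at most twice the Kullback--Leibler divergence of the conditional law of $g$ from its marginal law.

\medskip\noindent\textbf{(F3) Hypercontractivity} (Nelson, 1973). Let $P_\gamma f(g)=\E\{f(\gamma g+\sqrt{1-\gamma^2}\,g')\mid g\}$, with $g'$ an independent copy of $g$ and $0\le\gamma\le1$. Then $\|P_\gamma f\|_q\le\|f\|_{1+\gamma^2(q-1)}$ for $q>1$.

\subsection{Consequences of a Sequential Guarantee}

\begin{lemma}\label{lem:blocks}
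Let $v^{\ell h}\in[0,t]^N$, for $\ell\le J$ and $h\le q$, have disjoint supports, where $t\le1$ and $\|Av^{\ell h}\|\ge\alpha_\ell$. Independently for each $\ell$, let $v^\ell$ be zero with probability $1/2$ and otherwise uniform on $v^{\ell1},\dots,v^{\ell q}$. Put $\mu=\sum_\ell v^\ell$ and draw $\xi_i\sim\mathrm{Bernoulli}(\mu_i)$ independently. For every procedure with budget $n$, there are $x_\ell\ge0$ with $\sum_\ell x_\ell\le2tn/q$ such that
\[
\E\|\hat\theta-A\mu\|^2\ge\frac14\sum_\ell\alpha_\ell^2(1-x_\ell)_+ .
\]
\end{lemma}

\begin{proof}
The likelihood factorizes over groups $\ell$, so the $v^\ell$ are independent given the data. Let $n_\ell$ be the number of queries in the supports of group $\ell$. Suppose that no error has been seen there. The likelihood of zero is then one, and the average likelihood $w$ of the $q$ alternatives lies in $[1-tn_\ell/q,1]$.

Any random vector $X$ satisfies $\E\|X-\E X\|^2\ge P(X=0)\E\|X\|^2$. Hence the posterior variance of $Av^\ell$ is at least $w\alpha_\ell^2/(1+w)^2\ge w\alpha_\ell^2/4$. Until an error is seen in the group, each alternative has posterior probability at most $1/q$, so each query finds an error with probability at most $t/q$. The expected posterior variance is therefore at least $\alpha_\ell^2(1-2t\E n_\ell/q)_+/4$. Sum over $\ell$.
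\end{proof}

\begin{lemma}\label{lem:reduce}
Let $K=1$, $s=0$ and $R>R_\infty(n,\ve)$. Obtain $A^0$ from $A$ by setting its $8n$ longest columns to zero. Then the squared norms of any $m$ columns of $A^0$ sum to at most $8R$, and $A^0$ is $(n,CR)$-solvable.
\end{lemma}

\begin{proof}
Order the columns by decreasing norm, appending zero columns if needed. Apply Lemma~\ref{lem:blocks} with $J=m$, $t=1$ and $q=\lceil4n/m\rceil$. Let $v^{\ell h}$ be the coordinate vector of subject $(\ell-1)q+h$, and let $\alpha_\ell=\|a_{\ell q}\|$. Here $\xi=\mu$ has at most $m$ ones.

If $m\le4n$, then $mq\le8n$ and $\sum x_\ell\le m/2$, so $R\ge m\|a_{8n}\|^2/8$. If $m>4n$, then $q=1$ and
\[
R\ge\frac14\sum_{i=2n+1}^{m}\|a_i\|^2\ge\frac18\sum_{i=2n+1}^{2n+m}\|a_i\|^2 .
\]
Both cases give the first claim.

Take a procedure with risk at most $R$ on $\mathcal Y_\ve$. Answer $0$ for the first $8n$ subjects, and project its output onto the centered ball of radius $m\sqrt{8R}$. As an estimator of $A^0\xi$, it has risk at most $R$ when $\|\xi\|_1\le m$, and loss at most $32R\|\xi\|_1^2$ otherwise. Now let $\xi_i\sim\mathrm{Bernoulli}(u_i/2)$ with $u\in\U$. Since $\E2^{\|\xi\|_1}\le e^{m/2}$, we have $P(\|\xi\|_1\ge x)\le(\sqrt e/2)^x$ for $x\ge m$. The risk for $A^0\xi$ is thus at most $CR$. The first claim also gives $\E\|A^0(\xi-u/2)\|^2\le4R$. Doubling the output proves the second claim.
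\end{proof}

\begin{lemma}\label{lem:screen}
Let $A$ be $(n,R)$-solvable with $R>0$, and let $J\le\sqrt n$ be a positive integer. There is a set $H$ with $|H|\le3nm/J$ such that $\|A_{H^c}r\|^2\le36JR\,T(r)^2$ for all $r\in[-1,1]^N$.
\end{lemma}

\begin{proof}
Take a maximal family of disjoint sets $E$ with $|E|\le m$ and $\|A1_E\|^2\ge9JR$. Put $q=\lceil2n/J^2\rceil$, and suppose that the family has at least $Jq$ members. Apply Lemma~\ref{lem:blocks} to the vectors $1_E/(2J)$. Then $2\mu\in\U$ and $\sum x_\ell\le J/2$, so
\[
\frac R4\ge\frac14\cdot\frac{9JR}{4J^2}\cdot\frac J2=\frac{9R}{32},
\]
a contradiction. The family therefore has fewer than $Jq\le3n/J$ members. Let $H$ be their union. The extreme points of $\U$ are indicators of sets of size at most $m$, so $\|A_{H^c}u\|^2\le9JR$ on $\U$. Apply this to the positive and negative parts of $r/T(r)$.
\end{proof}

\begin{lemma}\label{lem:dec}
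Let $A=A_H$ be $(n,R)$-solvable with $R>0$. Let $0<\tau\le1$ and $\tau|H|\le m$. There are a decomposition $A=B+D$, with both terms supported on $H$, and probabilities $\pi_i\in(0,1]$ with $\sum\pi_i\le n$, such that
\begin{equation}\label{eq:dec}
\max_{u\in\U}\sum_i\frac{u_i\|b_i\|^2}{\pi_i}\le CR,\qquad
\max_{Q\in\mathcal Q}\tr(DQD^\top)\le\frac{CR}{\tau}.
\end{equation}
Moreover:
\begin{enumerate}
\item[(i)] $A$ is linearly $(Cn,\rho)$-estimable with $\rho=CR\min\{1/\tau,\ 1+p/(n\tau)\}$;
\item[(ii)] $B$ is linearly $(n,CR)$-estimable, and $D$ is $(2n,CR)$-solvable;
\item[(iii)] for some $H'$ with $|H'|\le m$, we have $\|D_{H\setminus H'}\|_{\mathrm{op}}^2\le CR/(\tau m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Restrict all indices to $H$. Fix $Q\in\mathcal Q$ and write $\tau Q=VV^\top$, where $V$ has rows $v_i^\top$. Put $u_i=(Q_{ii}+\tau)/2$. Then $u\in\U$ and $\|v_i\|\le u_i$. Define
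\[
\mu_i(g)=u_i\Bigl\{\frac14+\frac{\sin(v_i^\top g/u_i)}{16c_i}\Bigr\},\qquad c_i=\exp\Bigl(-\frac{\|v_i\|^2}{2u_i^2}\Bigr)>\frac12 .
\]
We have $u_i/8\le\mu_i\le3u_i/8$, so $2\mu\in\U$. Also $\E\nabla\mu_i=v_i/16$, and $\nabla\mu_i$ is $v_i$ times a scalar of size at most $1/8$.

Run the solving procedure under this prior, and set $\pi_i=\{P(i\in\V)+\min(1,n/N)\}/2$. Then $\mathcal I\preceq V^\top\Delta V$ with $\Delta=\mathrm{diag}(\pi_i/u_i)$. By (F1) and the formula for the minimum of a ridge objective,
\[
64R\ge\tr\{AV(I+V^\top\Delta V)^{-1}V^\top A^\top\}
=\min_B\Bigl\{\|(A-B)V\|_F^2+\sum_i\frac{u_i\|b_i\|^2}{\pi_i}\Bigr\}.
\]
Since $u_i\ge Q_{ii}/2$, for each $Q$ the objective in \eqref{eq:prog} can be made at most $128R$. It is convex in $(B,\pi)$ and linear in $Q$, and $\mathcal Q$ is compact and convex. The minimax theorem gives \eqref{eq:dec}.

For (ii), write $T=T(r)$. The vector $(r_i^2/T)_i$ lies in $\U$, so the inverse probability weighted estimator of $Br$ has variance at most $CRT$. With random labels, $2\sum_{i\in\V}b_i\xi_i/\pi_i$ estimates $Bu$ with variance at most $CR$. Subtracting it from the sequential estimate of $Au$ solves $D$.

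For (i), taking $Q=rr^\top/T$ gives $\|Dr\|^2\le CRT/\tau$. Estimating $Dr$ by zero yields the first bound. For the second, write the columns of $D$ as $d_i=\|d_i\|o_i$ with unit vectors $o_i$. For $u\in\U$, take $Q_{ij}=\sqrt{u_iu_j}\ip{o_i}{o_j}$. Then
\[
\frac{CR}{\tau}\ge\Bigl\|\sum_i\sqrt{u_i}\,d_io_i^\top\Bigr\|_F^2\ge\frac1p\Bigl(\sum_i\sqrt{u_i}\|d_i\|\Bigr)^2 .
\]
By the minimax theorem and the Cauchy--Schwarz inequality,
\[
\inf_{\pi'>0,\ \sum\pi'_i\le n}\ \max_{u\in\U}\sum_i\frac{u_i\|d_i\|^2}{\pi_i'}
=\frac1n\max_{u\in\U}\Bigl(\sum_i\sqrt{u_i}\|d_i\|\Bigr)^2\le\frac{CpR}{n\tau}.
\]
Sampling with probabilities $\min(1,\pi_i')$ therefore estimates $Dr$ with variance at most $CpRT/(n\tau)$.

For (iii), apply semidefinite duality to the second maximum in \eqref{eq:dec}, which is strictly feasible. This gives $w_i\ge0$ and $\lambda\ge0$ with $D^\top D\preceq\mathrm{diag}(w)+\lambda I$ and $\sum w_i+m\lambda\le CR/\tau$. Let $H'$ contain the $m$ largest $w_i$, or all of $H$ if $|H|<m$. Outside $H'$ we have $w_i+\lambda\le CR/(\tau m)$.
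\end{proof}

\subsection{Proof of Theorem~\ref{thm:lin}}

Reduce to $s=0$ and apply Lemma~\ref{lem:reduce}. If $R_\infty=0$, then $A^0=0$ and $8n$ labels determine $\beta$. Otherwise take $R=2R_\infty$. The part $A-A^0$ is computed exactly from $8n$ labels. Lemma~\ref{lem:dec}(i), applied to $A^0$ with $\tau=\ve$, gives the factors $1/\ve$ and $1+p/(n\ve)$.

Alternatively, apply Lemma~\ref{lem:screen} to $A^0$ with $J=\lfloor\min(p,n)^{1/2}\rfloor$. Estimate $A^0_{H^c}r$ by zero, and apply Lemma~\ref{lem:dec}(i) to $A^0_H$ with $\tau=J/(3n)$. The resulting factor is at most
\[
C\{J+\min(n/J,\ 1+p/J)\}\le C\min(p,n)^{1/2}.
\]
In each case we have proved linear estimability, which implies the theorem. \qed

\subsection{The Square-Root Bound}

\begin{proposition}\label{prop:sqrt}
Let $A=A_{H_0}$ be $(n,R)$-solvable with $R>0$. Suppose that $0<\tau\le1$, $\tau|H_0|\le m$ and $n\tau^{3/2}\ge1$. Put $L=\log(e/\tau)$. Then $A$ is $(Cn,\ CRL^7\tau^{-1/2})$-estimable.
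\end{proposition}

\begin{proof}
All vectors below are indexed by $H_0$. By Lemma~\ref{lem:dec}(i), we may assume that $\tau$ is smaller than a universal constant.

Use Lemma~\ref{lem:dec} to remove $B$ and $D_{H'}$. Both are $(Cn,CR)$-estimable; for $D_{H'}$, use part (i) with parameter $1$. After doubling $n$, multiplying $R$ by a constant and renaming, it remains to estimate an $(n,R)$-solvable matrix $D$ with
\begin{equation}\label{eq:op}
\|D\|_{\mathrm{op}}^2\le R/(\tau m).
\end{equation}
Put $\pi=n\tau/m$. If $\pi\ge1$, we can validate all of $H_0$, so assume $\pi<1$.

A \emph{coupling of level $j$} is a pair $(g,v)$ with $g\sim N(0,I_p)$ and $I(g;v)\le j$. Its \emph{value} is $\E\ip g{Dv}$. For $0<t\le1$, let $W(t,j)$ be the supremum of this value subject to $v\in\U$ and $\|v\|_\infty\le t$. By (F2) and \eqref{eq:op},
\begin{equation}\label{eq:crude}
W(t,j)\le(2jR/\tau)^{1/2}.
\end{equation}
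Steps 1--4 improve this bound using solvability. Steps 5--7 turn the improvement into a one-wave estimator.

\medskip\noindent\emph{Step 1: Information in a sequential sample.} We claim that
\begin{equation}\label{eq:s1}
W(t,j)\le W(t,nt)+(2jR)^{1/2}.
\end{equation}
Given an admissible coupling, draw $\xi_i\sim\mathrm{Bernoulli}(v_i/2)$ and run the solving procedure. Let $Y$ be its transcript, including its random numbers, and put $\hat v=\E(v\mid Y)$. Then $\E\|D(v-\hat v)\|^2\le R$. Also $I(g;v-\hat v)\le I(g;v,Y)=I(g;v)\le j$. By (F2), the value of $v-\hat v$ is at most $(2jR)^{1/2}$.

Compare the law of $Y$ given $v$ with its law when every label is $\mathrm{Bernoulli}(t/2)$. Each query adds at most $-\log(1-t/2)\le t$ to the divergence. Thus $I(g;\hat v)\le I(v;Y)\le nt$. Since $\hat v$ satisfies the same constraints as $v$, its value is at most $W(t,nt)$.

\medskip\noindent\emph{Step 2: Patterns on a known set.} Let $(g,v)$ be admissible for $W(t,j)$. Suppose that $v$ is supported on a fixed set $H$ with $|H|\le km/t$, where $k\ge1$. Then
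\begin{equation}\label{eq:s2}
\E\ip g{Dv}\le C\{k(j+nt)R\}^{1/2}.
\end{equation}
To see this, apply Lemma~\ref{lem:dec} to $D_H$ with parameter $t/k$, obtaining $D_H=B'+D'$ and probabilities $\pi'_i$. Since $\E(vv^\top)/t\in\mathcal Q$, we have $\E\|D'v\|^2\le CkR$, and (F2) bounds the contribution of $D'$. Since $(t/k)1_H\in\U$, the contribution of $B'$ is at most
\[
t\sum_{i\in H}\|b_i'\|\le t\Bigl(n\sum_{i\in H}\|b_i'\|^2/\pi_i'\Bigr)^{1/2}\le C(kntR)^{1/2}.
\]

\medskip\noindent\emph{Step 3: Averaging weakly correlated copies.} Put $\Lambda=30L$. Let $(g,v)$ have level $j$, with $0\le v_i\le1$, $\|v\|_1\le\sigma$ and $\E v_i\le2/k$, where $k\le\tau^{-2}$ is a positive integer. Suppose that $h>0$ satisfies
\[
hk\sigma\le m,\qquad hk\le\tau^{-1/2},\qquad \Lambda h\le1 .
\]
We claim that
\begin{equation}\label{eq:s3}
hk\,\E\ip g{Dv}\le3L\bigl\{W(\Lambda h,kj)+(2kjR)^{1/2}\bigr\}.
\end{equation}
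Let $\gamma=1/(3L)$ and $g_\ell=\gamma g+\sqrt{1-\gamma^2}\,g_\ell'$ for $\ell\le k$, with independent standard Gaussian $g_\ell'$. Independently for each $\ell$, draw $v^\ell$ from the conditional law of $v$ evaluated at $g_\ell$. The $v^\ell$ are independent given $g$, so $I(g;v^1,\dots,v^k)\le kj$. Since $\E(g\mid g_\ell)=\gamma g_\ell$, the vector $x=h\sum_\ell v^\ell$ has value $\gamma hk\,\E\ip g{Dv}$.

We now bound the overlap. Let $f_i(g)=\E(v_i\mid g)\in[0,1]$. The conditional mean of $x_i/h$ given $g$ is $\lambda_i=kP_\gamma f_i(g)$. Put $\delta=\gamma^2(4L-1)\le4/(9L)$. By (F3) and $k\le e^{2L}$,
\[
\|\lambda_i\|_{4L}\le k(2/k)^{1/(1+\delta)}\le2k^\delta\le5 .
\]
Markov's inequality gives $P(\lambda_i>14)\le e^{-4L}$. On $\{\lambda_i\le14\}$, Chernoff's bound gives
\[
P(x_i/h>\Lambda\mid g)\le\exp\{14(e-1)-\Lambda\}\le e^{-4L}.
\]
Hence $P(x_i>\Lambda h)\le\tau^3$.

Let $w_i=\min(x_i,\Lambda h)$. Then $w$ is admissible for $W(\Lambda h,kj)$. Because $x_i\le hk$ and $|H_0|\le m/\tau$, the bound \eqref{eq:op} gives
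\[
\E\|D(x-w)\|^2\le\frac{R}{\tau m}\cdot\frac m\tau\cdot(hk)^2\tau^3\le R .
\]
Applying (F2) to $D(x-w)$ proves \eqref{eq:s3}.

\medskip\noindent\emph{Step 4: A contraction.} Let $k_0=\lceil36\Lambda L^2\rceil$ and $\Gamma=k_0^2/\Lambda\ge k_0$. For small $\tau$ we have $k_0\le\tau^{-2}$. Define
\[
\Phi(t)=W(t,\Gamma nt)/(\Gamma ntR)^{1/2},\qquad 0<t\le1 .
\]
This function is bounded, by \eqref{eq:crude}. Take a coupling admissible for $W(t,nt)$, and let $H=\{i:\E v_i>t/k_0\}$. Then $|H|\le k_0m/t$, so by \eqref{eq:s2} the value of $v1_H$ is at most $C(\Gamma ntR)^{1/2}$.

Apply \eqref{eq:s3} to $v1_{H^c}/t$ with $k=k_0$, $\sigma=m/t$ and $h=t/k_0$. Put $t'=\Lambda t/k_0$, so that $k_0nt=\Gamma nt'$. The value of $v1_{H^c}$ is at most
\[
3L(\Gamma nt'R)^{1/2}\{\Phi(t')+\sqrt2\}\le\tfrac12(\Gamma ntR)^{1/2}\{\Phi(t')+\sqrt2\}.
\]
Together with \eqref{eq:s1}, this gives $\Phi(t)\le\Phi(t')/2+C$. Taking suprema,
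\begin{equation}\label{eq:s4}
W(t,\Gamma nt)\le C(\Gamma ntR)^{1/2}\qquad(0<t\le1).
\end{equation}

\medskip\noindent\emph{Step 5: Setting aside a small set.} For $\sqrt\tau\,m\le\sigma\le m$, put $j_\sigma=\pi\sigma\ge n\tau^{3/2}\ge1$. Let $W_H(\sigma)$ be the supremum of the value over couplings of level $10j_\sigma$ with $0\le v_i\le1$, $\|v\|_1\le\sigma$ and $v=0$ on $H$. Set $\eta^2=C_2L^5R/\sqrt\tau$ for a large universal constant $C_2\ge2$. We claim that there is a set $H_\sigma$ with
\begin{equation}\label{eq:s5}
|H_\sigma|\le2L^3m/\sqrt\tau,\qquad W_{H_\sigma}(\sigma)\le\eta\,(j_\sigma\sigma/m)^{1/2}.
\end{equation}

Let $h_0=\sqrt\tau/L^3$, $k=\lceil m/(\sigma h_0)\rceil$ and $h=m/(k\sigma)\in[h_0/2,h_0]$. For small $\tau$, these values satisfy the conditions of Step 3. Choose $k$ couplings in turn. At each turn, let $H$ be the set of coordinates where the means of the previously chosen vectors sum to at least one. Choose a coupling admissible for $W_H(\sigma)$ with value at least $W_H(\sigma)/2$. Let $H_\sigma$ be the set $H$ after the last turn. Then $|H_\sigma|\le k\sigma\le2m/h_0$.

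The uniform mixture of these couplings has $\E v_i\le2/k$. It has level $10j_\sigma$, because mutual information is convex in the conditional law. Its value is at least $W_{H_\sigma}(\sigma)/2$, because the sets $H$ increase. Moreover,
\[
10kj_\sigma=10n\tau/h\le20L^3n\sqrt\tau\le k_0^2nh=\Gamma n\Lambda h\le CL^3n\sqrt\tau .
\]
Thus \eqref{eq:s3} and \eqref{eq:s4} give $(m/\sigma)W_{H_\sigma}(\sigma)\le CL(L^3n\sqrt\tau R)^{1/2}$, which is \eqref{eq:s5}.

Let $\sigma_l=2^{-l}m$ for $0\le l\le l_*=\lfloor\log_2\tau^{-1/2}\rfloor$, and write $j_l=j_{\sigma_l}$. Note that $l_*+1\le L$. From now on let $H=\bigcup_lH_{\sigma_l}$, so that $|H|\le2L^4m/\sqrt\tau$. By Lemma~\ref{lem:dec}(i), $D_H$ is $(Cn,CRL^4/\sqrt\tau)$-estimable. It remains to estimate $\bar D=D_{H^c}$.

\medskip\noindent\emph{Step 6: Small nets.} Define
\[
|x|_\sigma=\max\{\ip xv:\|v\|_\infty\le1,\ \|v\|_1\le\sigma\},\qquad \delta_l=8\eta(\sigma_l/m)^{1/2}.
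\]
We claim that the Euclidean unit ball of $\mathbb R^p$ contains a $\delta_l$-net $\mathcal N_l$ of at most $e^{4j_l}$ points for the seminorm $u\mapsto|\bar D^\top u|_{\sigma_l}$.

Otherwise, writing $j=j_l$, the ball contains $\lceil e^{4j}\rceil\le e^{5j}$ points at mutual distances greater than $\delta_l$. Let $U$ be uniform on these points, and let $Y=\sqrt j\,U+g$ with $g$ independent of $U$. Let $U'$ be a conditionally independent copy of $U$ given $Y$. Since $I(U;Y)\le j/2$, Fano's inequality gives $P(U'\ne U)>1/2$. The vector $g'=Y-\sqrt j\,U'$ is standard Gaussian, and $g'-g=\sqrt j(U-U')$.

Choose $v=v(U,U')$, vanishing on $H$, that attains $|\bar D^\top(U-U')|_{\sigma_l}$. Its positive and negative parts each have entropy at most $10j$. Pairing them with $\pm g$ and $\pm g'$ and using \eqref{eq:s5}, we obtain
\[
\sqrt j\,\delta_l/2<\E\ip{g'-g}{Dv}\le4W_H(\sigma_l)\le\sqrt j\,\delta_l/2,
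\]
a contradiction.

\medskip\noindent\emph{Step 7: The estimator.} We first construct the contrasts. For $l<l_*$, consider all vectors $x=\bar D^\top(u-u')$ with $u\in\mathcal N_l$, $u'\in\mathcal N_{l+1}$ and $|x|_{\sigma_l}\le3\delta_l$. Clip the entries of $x$ at $\pm3\delta_l/\sigma_l$ to obtain $w$. At most $\sigma_l$ entries are changed, so $\|x-w\|_1\le3\delta_l$.

For $l=l_*$, consider $x=\bar D^\top u$ with $u\in\mathcal N_{l_*}$. By \eqref{eq:op}, $\sigma_{l_*}\|x\|_2^2\le2R/\sqrt\tau\le\eta^2$. Clip at $\pm\eta/\sigma_{l_*}$ to obtain $w$. Then $\|x-w\|_1\le\sigma_{l_*}\|x\|_2^2/\eta\le\eta$.

Let $\mathcal W$ be the collection of all these $w$. There are at most $e^{8j_l}$ at level $l$. For $r\in[-1,1]^{H_0}$ and $T=T(r)$, each satisfies
\[
\|x-w\|_1\le24\eta,\qquad\sigma_l\|w\|_\infty\le24\eta,\qquad\sigma_l\sum_iw_i^2r_i^2\le576\,\eta^2T .
\]

Sample $H_0$ at rate $\pi$, which uses at most $n$ labels in expectation. Put $Z(v)=\max_{w\in\mathcal W}|\ip w{\tilde r-v}|$. Since $1/\pi=\sigma_l/j_l$, Bernstein's inequality shows that a contrast at level $l$ satisfies
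\[
P\bigl\{|\ip w{\tilde r-r}|>C\eta(\sqrt{zT}+z)\bigr\}\le2e^{-zj_l}.
\]
As $j_l\ge2^{l_*-l}$, the union bound over $\mathcal W$ is at most $4e^{-(z-8)}$ for $z\ge9$. Hence $\E Z(r)^2\le C\eta^2T$.

Define $\hat r$ by \eqref{eq:poly}, and put $\Xi=Z(r)+\eta T$ and $\Delta=\hat r-r$. Comparing the objective at $\hat r$ and at $r$ gives
\[
\|\Delta\|_\infty\le2,\qquad\|\Delta\|_1\le2m\Xi/\eta,\qquad\max_{w\in\mathcal W}|\ip w\Delta|\le2\Xi .
\]
For a unit vector $u$, choose $u_l\in\mathcal N_l$ within $\delta_l$ of $u$, and write
\[
u=u_{l_*}+\sum_{l<l_*}(u_l-u_{l+1})+(u-u_0).
\]
We have $|\bar D^\top(u_l-u_{l+1})|_{\sigma_l}\le\delta_l+2\delta_{l+1}\le3\delta_l$. So every term except the last has a corresponding contrast, and contributes at most $2\Xi+48\eta$ to $\ip u{\bar D\Delta}$. The last term contributes at most $2\delta_0\Xi/\eta=16\Xi$. Since $\Xi\ge\eta$, it follows that $\|\bar D\Delta\|\le CL\Xi$. Therefore
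\[
\E\|\bar D\hat r-\bar Dr\|^2\le CL^2\eta^2T^2\le CRL^7\tau^{-1/2}T^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Keeping only the first surrogate can only decrease $R_\infty$. Reduce that surrogate to zero and apply Lemma~\ref{lem:reduce}. If $R_\infty=0$, then $8n$ labels determine $\beta$. Otherwise $A^0$ is $(n,R)$-solvable with $R=CR_\infty(n,\ve)$.

If $n\ve^{3/2}\ge1$, apply Proposition~\ref{prop:sqrt} to $A^0$ with $\tau=\ve$. If not, apply Lemma~\ref{lem:screen} with $J=\lfloor n^{1/3}\rfloor$ and estimate $A^0_{H^c}r$ by zero. Then apply Proposition~\ref{prop:sqrt} to $A^0_H$ with budget $15n$ and $\tau=J/(3n)\ge n^{-2/3}/6$. In both cases, $A$ is $(Cn,\ CG_1\log^7(eG_1)R)$-estimable with $G_1=\min(\ve^{-1/2},n^{1/3})$. The proof of Theorem~\ref{thm:lin} supplies the other two terms of $G$. Hence $A$ is $(Cn,\rho)$-estimable with
\[
\rho=CG\log^7(eG)R_\infty(n,\ve).
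\]
This settles the case $K=1$.

Now let $K\ge2$ and $n<N$, so that $\nu=n\ve\ge\log K\ge\log2$. In the same wave, draw an independent Poisson sample with rate $n/N$. Let $X_k$ count its disagreements between $y$ and $s^{(k)}$, and let $\hat k$ minimize $X_k$. Put $m_k=\|y-s^{(k)}\|_1$, and choose $k_*$ with $m_{k_*}\le m$. At most $m$ subjects can contribute $+1$ to $X_{k_*}-X_k$, and at least $m_k-m$ contribute $-1$ when sampled. Thus
\[
P(X_k\le X_{k_*})\le\E e^{X_{k_*}-X_k}\le\exp\{3\nu-nm_k/(2N)\}.
\]
It follows that $P(m_{\hat k}\ge zm)\le\exp\{-\nu(z/2-4)\}$, so $\E\,T(y-s^{(\hat k)})^2\le C$. Apply the one-wave estimator to $r=y-s^{(\hat k)}$ and add $As^{(\hat k)}$. Its sample is independent of $\hat k$, so the risk is at most $C\rho$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

Reduce to $s=0$ and write $L=\log(e/\ve)$. For a large universal constant $C_1$, put
\[
k=\lfloor G/C_1\rfloor,\qquad d=\lceil\max(k,n\ve)\rceil,\qquad S=\lfloor n/d\rfloor .
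\]
The assumptions and \eqref{eq:G} imply
\[
L\le k\le d,\qquad kd\le2p/C_1,\qquad k^2d\le n,\qquad k^2\le S\le1/\ve,\qquad m\ge C\lambda n .
\]

\medskip\noindent\emph{The design.} There are matrices $U_1,\dots,U_S\in\mathbb R^{p\times d}$ such that the concatenation of any $k$ of them has all singular values in $[1/2,2]$. Indeed, take independent $N(0,1/p)$ entries. For one concatenation, the singular values are within $\sqrt{kd/p}+1/4$ of one with probability at least $1-2e^{-p/32}$ (Vershynin, 2018, Section 7.3). There are at most $S^k\le e^{kd}$ concatenations.

Sort the vectors $\theta_j$ by norm and group them $k$ at a time, as in Cand\`es et al.\ (2006). This gives, for all $\theta_j\in\mathbb R^d$,
\begin{equation}\label{eq:rip}
\Bigl\|\sum_jU_j\theta_j\Bigr\|\le2\Bigl(\sum_j\|\theta_j\|^2\Bigr)^{1/2}+\frac2{\sqrt k}\sum_j\|\theta_j\| .
\end{equation}

There are also $z_1,\dots,z_m\in\{-1,1\}^d$ such that
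\begin{equation}\label{eq:sub}
\Bigl\|\sum_{i\in E}z_i\Bigr\|\le C\sqrt L\,(|E|+m/S)\qquad\text{for all }E\subseteq\{1,\dots,m\}.
\end{equation}
To see this, take independent random signs and put $m_0=\lceil m/S\rceil\ge d$. For $|E|\le m_0$, Hoeffding's inequality and a net of the sphere bound the norm by $C\sqrt{m_0}(\sqrt d+x)$, except with probability $e^{-x^2}$. There are at most $(eS)^{m_0}\le e^{Lm_0}$ such sets, so we may take $x^2=2Lm_0$. Split larger sets into pieces of size at most $m_0$.

Form $S$ sites of size $m$, which is possible because $Sm\le N$. The $i$th subject of site $j$ has column $U_jz_i$. All other subjects have column zero. Then $\beta=\sum_jU_j\theta_j$, where $\theta_j$ is the sum of the $z_i$ over the errors in site $j$.

\medskip\noindent\emph{Two waves.} Algorithm 1 has budget at most $Sd/2+n/2\le n$. Let $\delta_j$ be the error rate in site $j$, so that $\sum_j\delta_j\le1$. Let $\hat\delta_j$ be $2/d$ times the number of errors found there in the first wave. Then
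\[
\E\sum_j(\hat\delta_j-\delta_j)^2\le2/d,\qquad \E\Bigl(\sum_j\hat\delta_j\Bigr)^2\le3 .
\]
Each unselected site has $\hat\delta_j\le\sum_{j'}\hat\delta_{j'}/k$. Consequently,
\[
\E\sum_{j\text{ unselected}}\delta_j^2\le6/k+4/d\le10/k .
\]
By \eqref{eq:rip} and \eqref{eq:sub}, the expected squared contribution of the unselected sites is at most $CLm^2/k$. Given the first wave, the estimate for the selected sites is unbiased, with variance at most $4dm/\pi_2=8m^2dk/n\le8m^2/k$. The risk is therefore at most $CLm^2/G$.

\medskip\noindent\emph{One wave.} With budget $\lambda n$, some site $j$ receives at most $\lambda n/S\le2\lambda d$ labels in expectation. Place errors only in this site, independently given $g\sim N(0,I_d)$, with probabilities
\[
\mu_i=\tfrac12+\tfrac14\sin(z_i^\top g/\sqrt d).
\]
Every resulting label vector belongs to $\mathcal Y_\ve$. For $\psi=\sum_i\mu_iz_i$, the matrices in (F1) satisfy $\tr\,\Sigma=e^{-1/2}m\sqrt d/4$ and $\tr\,\mathcal I\le\lambda d$. By (F1) and the Cauchy--Schwarz inequality, every estimator of $\psi$ has risk at least
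\[
(\tr\,\Sigma)^2/\tr(I+\mathcal I)\ge m^2/(90\lambda).
\]
On the other hand, $\E\|\theta_j-\psi\|^2\le md/4$, and $m\ge C\lambda d$. So every estimator of $\theta_j$ has risk at least $cm^2/\lambda$. The same is true for $\beta=U_j\theta_j$, because the singular values of $U_j$ are at least $1/2$. \qed

\subsection{Proof of Proposition~\ref{prop:noharm}}

We may assume $n<N$. Draw a Poisson sample with rate $n/N$, and define $X_k$ and $m_k$ as in the proof of Theorem~\ref{thm:main}. Put
\[
x=\log(2KN^2),\qquad\hat\ve=\min\{1,\ 2(\min_kX_k+x)/n\}.
\]
Chernoff's bound shows that each of the events $X_k\le nm_k/(2N)-x$ and $X_k\ge2nm_k/N+x$ has probability at most $e^{-x}$. Use the first for every $k$ and the second for the best surrogate. With probability at least $1-N^{-2}$, we then have $\ve(y)\le\hat\ve\le\bar\ve(y)$.

Next validate the $8n$ subjects with the longest columns. This places $\beta$ in a known ball of radius $N\alpha$, where $\alpha$ is the largest remaining column norm. By Lemma~\ref{lem:reduce}, $\alpha^2\le8R_\infty(n,\ve)$ for every $\ve\ge1/N$, and this range includes $\hat\ve$ and $\bar\ve(y)$. If $\alpha=0$, we are done. Otherwise, run a fresh procedure with budget $n$ and risk at most $2R_\infty(n,\hat\ve)$ on $\mathcal Y_{\hat\ve}$, and project its output onto the ball.

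On the good event, the conditional risk is at most $2R_\infty\{n,\bar\ve(y)\}$. The bad event contributes at most $N^{-2}(2N\alpha)^2\le32R_\infty\{n,\bar\ve(y)\}$. The total budget is $10n$. \qed

\end{document}
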